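# Exact Minimax Risk for Signal Strength near Nonidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the length of a logistic coefficient vector can be learned from error-prone covariates when its direction cannot. The model is centered isotropic Gaussian errors-in-variables regression with unknown signal and error variances. For sample size $n$, dimension $p$ and sparsity $s$, the minimax squared risk for the length is of order $\min\{1,\ n^{-1/5}+(s/n)\log(1+p^{3/8}n^{1/2}/s)\}$. One explicit estimator attains this rate without knowing $s$. Without sparsity, consistency is possible exactly when $p=o(n^{4/3})$, and we determine the exact minimax constant throughout that range. The effective identification order changes from five to eight at $p\asymp n^{4/5}$. A single coefficient has a different rate, which we also determine. The lower bounds for the length rest on an inequality that controls the Fisher information of a mixture by the overlap of two posterior draws.

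## 1. Introduction

In isotropic Gaussian logistic regression, about $\sqrt p$ observations suffice to estimate the length of the coefficient vector, whereas its direction requires about $p$ [14]. Measurement error of unknown variance attenuates the coefficients by an unknown factor. That factor must be read from the shape of the regression function along the unknown direction. We determine how much this costs.

Consider $n$ independent copies of $(Y,Z)$, where
$$
X\sim N(0,aI_p),\quad W\sim N(0,\eta I_p),\quad Z=X+W,\quad
\mathbb P(Y=1\mid X,W)=m(X^\top\theta). \tag{1.1}
$$
Here $X$ and $W$ are independent, $Y\in\{0,1\}$, $m(t)=(1+e^{-t})^{-1}$, and $\theta,a,\eta$ are unknown. At $\theta=0$, the ratio $\lambda=(a+\eta)/a$ is unidentified.

Yang and Wu [20] showed that $\lambda$ enters the profiled likelihood at fifth order. They obtained the scalar minimax risk $(C_5+o(1))n^{-1/5}$, and the rate $n^{-1/5}+s\log(ep/s)/n$ for an $s$-sparse vector. The two terms are attributed to the variance decomposition and to the direction. This suggests that the length $\|\theta\|$ might incur only the first term, together with the usual cost of a quadratic functional.

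We show that the two difficulties interact. The rate for $\|\theta\|$ is
$$
n^{-1/5}+\frac sn\log\Big(1+\frac{s_*}{s}\Big),\qquad s_*=p^{3/8}n^{1/2},
$$
so the familiar sparsity elbow at $\sqrt p$ moves to $s_*$. Without sparsity, three natural targets have three different rates.

| Target | Squared-risk rate | Rate vanishes when |
|---|---|---|
| $\theta$ (from [20]) | $n^{-1/5}+p/n$ | $p=o(n)$ |
| $\lVert\theta\rVert$ | $n^{-1/5}+p^{3/8}n^{-1/2}$ | $p=o(n^{4/3})$ |
| $\theta_1$ | $n^{-1/5}+p^{1/2}/n$ | $p=o(n^2)$ |

To see the mechanism, let $\mu$ be the length of the mean of $(2Y-1)Z/\sqrt{a+\eta}$. If the direction is known, the information for $\lambda$ is asymptotically $\frac23n\mu^{10}$, and a third cumulant carries it. The sample mean has squared cosine about $q=n\mu^2/(p+n\mu^2)$ with the true direction. Projecting on it multiplies the cumulant by $q^{3/2}$, which leaves information $\frac23n\mu^{10}q^3$. For small $q$, this is proportional to $\mu^{16}$. We prove that no procedure can recover more in the minimax sense, even in the leading constant.

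### 1.1. Relation to existing work

Küchenhoff [15] studied identification in the scalar model. The closest work is [20], from which we take the model, the fifth-order profile and the use of a pilot projection. The expression of the risk through bounded-normal problems also follows [20], which builds on [5, 10]. The vector bound in [20] is the best earlier bound known to us for either $\|\theta\|$ or $\theta_1$ in (1.1). It does not give consistency when $s=p\asymp n$. For $p=o(n^{4/5})$, our exact constant already follows from [20]; the new range is $p\gtrsim n^{4/5}$.

Without measurement error, Kong and Valiant [14] estimate signal strength from sublinear samples. Chen, Liu and Mukherjee [7] obtain root-$n$ estimators of the length and of single coefficients when $p\asymp n$, and Chen and Mazumdar [6] study minimax estimation of the length. Verchand and Montanari [19] analyze prediction and angular error in a high-dimensional logistic errors-in-variables model.

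The $\sqrt p$ elbow for sparse quadratic functionals is established in [8]. Hiding such a functional in a coordinate lower bound is an idea used in [4]. Cumulant ratios in errors-in-variables models go back to Geary [12], and projection skewness to Malkovich and Afifi [16].

Our lower bounds for the length compare two mixtures that can both be far from the no-signal law, so a second-moment comparison with that law does not suffice. For low-degree bounds in other problems of this kind, see [17]. We use the ghost-sample symmetrization of learning theory; [18] gives an information-theoretic form. We have not seen it applied to the Fisher information of a mixture. Hermite correlation bounds for hidden directions appear in [9], posterior replicas and leave-one-out arguments in [11], and overlap concentration for log-concave measures in [3].

### 1.2. Paper outline and notation

Section 2 gives the rates and their estimators. Section 3 states the information bounds and a Gaussian limit. Section 4 determines the exact risk, and Section 5 discusses scope. The proofs are in the Supplement.

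**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_A$ for projection on an interval $A$, and $\varphi$ for the standard Gaussian measure on $\mathbb R^p$. The variable $G$ is standard normal, and $H_j$ is the $j$th probabilists' Hermite polynomial. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameter bounds unless a sequence of parameters has been specified.

## 2. Cumulant identification and rate bounds

### 2.1. Model settings

Fix $B>0$, $0<a_-<a_+$ and $0<\eta_-<\eta_+$. Let $\Xi_{p,s}$ consist of all $(\theta,a,\eta)$ with
$$
\|\theta\|_0\le s,\qquad\|\theta\|\le B,\qquad a\in[a_-,a_+],\qquad\eta\in[\eta_-,\eta_+].
$$
For a scalar target $\tau$, put
$$
\mathcal R_{n,p,s}(\tau)=\inf_{\widehat\tau}\sup_{\Xi_{p,s}}\mathbb E(\widehat\tau-\tau)^2 .
$$
The total variance $c=a+\eta$ ranges over $\mathcal C=[a_-+\eta_-,a_++\eta_+]$. Given $c$, the ratio $\lambda=c/a$ ranges over a compact interval $\Lambda(c)\subset(1,\infty)$. Its endpoints are continuous in $c$, and its length $L(c)$ is positive in the interior of $\mathcal C$.

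Set $r=a\|\theta\|^2$ and $b=\sqrt{r/\lambda}$, so that $\|\theta\|=\lambda b/\sqrt c$. Define
$$
g(t)=2\,\mathbb E\,m\big(bt+\sqrt{r-b^2}\,G\big)-1,\qquad
h(r)=\mathbb E\,m'(\sqrt r\,G),\qquad
\Upsilon(r)=2+\frac{h'(r)}{2h(r)^3}.
$$
Finally, let $V=(2Y-1)Z$, $\nu=\mathbb EV$ and $Q=\|\nu\|^2$.

**Lemma 2.1 (Cumulant ratio).** *Let $\theta\ne0$ and $w=\theta/\|\theta\|$. Then $Y$ is a fair coin independent of $V$. The vector $U=V/\sqrt c$ has $\varphi$-density $1+g(w^\top u)$ and mean $\mu w$, where $\mu=2bh(r)$. Moreover,*
$$
\theta=\gamma\nu,\qquad\gamma=\frac1{2ah(r)}=\frac{2rh(r)}Q .
$$
*For every $f\in\mathbb R^p$, the third cumulant of $f^\top V$ equals $(f^\top\nu)^3\Upsilon(r)$. The function $\Upsilon$ satisfies $\Upsilon(r)=r/2+O(r^2)$, and $\Upsilon'>0$ on $[0,\infty)$.*

Thus any projection with nonzero mean identifies $r$, even if its angle with $\theta$ is unknown.

### 2.2. Minimax rates

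Recall that $s_*=p^{3/8}n^{1/2}$, and put
$$
\rho=n^{-1/5}+\frac sn\log\Big(1+\frac{s_*}s\Big),\qquad
\rho_1=n^{-1/5}+\frac sn\log\Big(1+\frac{\sqrt p}s\Big).
$$

**Theorem 2.2 (Rates for the length and a coordinate).** *Uniformly over $n\ge4$ and $1\le s\le p$,*
$$
\mathcal R_{n,p,s}(\|\theta\|)\asymp\min\{1,\rho\}.
$$
*One estimator attains this rate without using $s$, $a$ or $\eta$. Uniformly over $n\ge4$ and $2\le s\le p$,*
$$
\mathcal R_{n,p,s}(\theta_1)\asymp\min\{1,\rho_1\}.
$$

Since $s_*/s=(p/s)^{3/8}(n^{4/5}/s)^{5/8}$, the length has risk $O(n^{-1/5})$ exactly when $s\log(ep/s)=O(n^{4/5})$. The order of the sparsity condition in [20] is therefore necessary even when the direction is not part of the target.

### 2.3. Attaining estimators

Form four disjoint folds of size $\lfloor n/4\rfloor$, with sample means $\bar V^{(1)},\dots,\bar V^{(4)}$. Ratios with a zero denominator are set to zero. Let $A$ be a sufficiently large constant. For an integer $\ell\ge0$, define
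$$
\mathcal S_\ell=\{j:n(\bar V^{(1)}_j)^2\ge A\ell\},\qquad
y_\ell=\big(\bar V^{(2)}_j\mathbf 1\{j\in\mathcal S_\ell\}\big)_{j\le p},\qquad
\widehat Q_\ell=(y_\ell^\top\bar V^{(3)})_+ .
$$
Let $\widehat f$ maximize $f^\top\bar V^{(3)}$ among the vectors $f_\ell=y_\ell/\|y_\ell\|$, $0\le\ell\le n$. Put $\widehat Q=\widehat Q_0$ if $p\le n^{8/5}$, and $\widehat Q=\widehat Q_{\lceil\log p\rceil}$ otherwise.

For a vector $f$, let $\widehat\omega(f)$ and $\widehat\kappa(f)$ be the sample mean and third central moment of $f^\top V_i$ in the fourth fold. With $r_+=a_+B^2$ and $\gamma_+=\{2a_-h(r_+)\}^{-1}$, set
$$
\widehat r(f)=\Upsilon^{-1}\Big(\Pi_{[0,\Upsilon(r_+)]}\frac{\widehat\kappa(f)}{\widehat\omega(f)^3}\Big),\qquad
\widehat\gamma(f,x)=\min\Big\{\gamma_+,\frac{2\widehat r(f)h(\widehat r(f))}{x}\Big\}.
$$
The estimators of $\|\theta\|$ and $\theta_1$ are
$$
\widehat\tau=\Pi_{[0,B]}\big\{\widehat\gamma(\widehat f,\widehat Q)\,\widehat Q^{1/2}\big\},\qquad
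\widehat\theta_1=\Pi_{[-B,B]}\big\{\widehat\gamma(e_1,\widehat Q_{\ell_1})\,\bar V^{(4)}_1\big\},
$$
where $e_1$ is the first basis vector and $\ell_1=\lceil\log(\sqrt p/s)\rceil_+$. When $\rho\le1$, we prove the pointwise bound
$$
\mathbb E(\widehat\tau-\|\theta\|)^2\lesssim\frac{\rho^2}{\rho+Q}+\frac1n. \tag{2.1}
$$

## 3. Information bounds and a local Gaussian limit

For small $\mu$, the equation $\mu=2bh(\lambda b^2)$ determines $b=2\mu+O(\mu^3)$. Write $g_{\mu,\lambda}$ for the corresponding function $g$. This is the profile of [20], with their $v$ equal to $2\mu$. Along it,
$$
\|\theta\|=2\lambda\mu/\sqrt c+O(\mu^3). \tag{3.1}
$$
Throughout this section, $0<\mu\le\mu_0$ for a sufficiently small constant $\mu_0$.

### 3.1. An overlap bound

Draw $w$ from a prior $\pi$ on $\mathbb R^p$. Given $w$, draw $U_1,U_2,\dots$ independently with $\varphi$-density $1+g_{\mu,\lambda}(w^\top u)$. Let $I_n(\lambda)$ be the Fisher information for $\lambda$ in the marginal law of $(U_1,\dots,U_n)$, with $\mu$ and $\pi$ fixed.

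**Theorem 3.1 (Overlap bound).** *For every prior on the unit sphere,*
$$
I_n(\lambda)\le Cn\mu^{10}\,\mathbb E|w^\top w'|^3,
$$
*where $w,w'$ are independent draws from the posterior given $U_1,\dots,U_{2n-1}$.*

Any proof that the direction is hard to estimate therefore limits what can be learned about the variance decomposition.

### 3.2. The critical experiment

Define
$$
q(\mu)=\frac{n\mu^2}{p+n\mu^2},\qquad J(\mu)=\frac23\,n\mu^{10}q(\mu)^3 .
$$
A sequence $(p_n,\mu_n)$ is *critical* if $\mu_n\to0$ and $J(\mu_n)\to J_0\in(0,\infty)$. Let $\bar V$ be the mean of the full sample, and put
$$
\widehat\kappa_n=\frac1n\sum_{i=1}^n\Big\{\frac{\bar V^\top(V_i-\bar V)}{\|\bar V\|}\Big\}^3,\qquad
T_n(c,\mu)=\frac{\widehat\kappa_n}{2c^{3/2}\mu^5q(\mu)^{3/2}} .
$$

**Proposition 3.2 (Skewness along the sample mean).** *Along any sequence of parameters in (1.1) for which $(p_n,\mu_n)$ is critical and $\lambda_n\to\lambda$,*
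$$
T_n(c_n,\mu_n)\Rightarrow N(\lambda,1/J_0).
$$

The same observations supply the direction and the skewness, so no information is lost to sample splitting. The next result shows that this statistic cannot be improved.

**Theorem 3.3 (Sharp information bound).** *Consider a critical sequence. Take $\pi=\delta_{e_1}$ if $q(\mu_n)\to1$, and $\pi=N(0,I_p/p)$ if $\limsup q(\mu_n)<1$. In both cases,*
$$
\limsup_{n\to\infty}\sup_\lambda I_n(\lambda)\le J_0,
$$
*where $\lambda$ ranges over $\bigcup_c\Lambda(c)$.*

## 4. An eighth-order logistic phase

### 4.1. Exact global minimax risk

Define the bounded-normal risk and its envelope constants by
$$
M(\sigma^2,\Lambda)=\inf_\delta\sup_{\lambda\in\Lambda}\mathbb E\{\delta(\lambda+\sigma G)-\lambda\}^2,\qquad
K_k=\sup_{z>0}z^{-2+2/k}M(1,[0,z]).
$$
By (3.1), the critical experiments suggest the benchmark
$$
\mathsf R_{n,p}=\sup_{c\in\mathcal C}\sup_{\mu>0}\frac{4\mu^2}{c}\,M\Big(\frac1{J(\mu)},\Lambda(c)\Big). \tag{4.1}
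$$

**Theorem 4.1 (Exact risk for the length).** *If $p=p_n=o(n^{4/3})$, then*
$$
\mathcal R_{n,p,p}(\|\theta\|)=(1+o(1))\,\mathsf R_{n,p}.
$$
*If $p=o(n^{4/5})$, this risk is asymptotic to $C_5n^{-1/5}$. If $p/n^{4/5}\to\infty$, it is asymptotic to $C_8\,p^{3/8}n^{-1/2}$. Here*
$$
C_k=4\,(3/2)^{1/k}K_k\sup_{c\in\mathcal C}\frac{L(c)^{2-2/k}}c .
$$

The constant $C_5$ agrees with that of [20], since $4^5\cdot3/2=1536$. Formula (4.1) also covers the transition $p\asymp n^{4/5}$. By Theorem 2.2, the hypothesis $p=o(n^{4/3})$ includes every sequence for which uniform consistency is possible.

### 4.2. An attaining estimator

Let $\delta_{\Lambda,J}$ be the minimax rule for $M(1/J,\Lambda)$. Put
$$
\widehat c=\Pi_{\mathcal C}\Big(\frac1{np}\sum_i\|Z_i\|^2\Big),\qquad
\widehat\mu=(\widehat Q/\widehat c)^{1/2},\qquad
\widehat\tau^L=\frac{2\widehat\mu}{\sqrt{\widehat c}}\,\delta_{\Lambda(\widehat c),J(\widehat\mu)}\{T_n(\widehat c,\widehat\mu)\},
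$$
with $\widehat\tau^L=0$ when $\widehat\mu=0$. For $t\ge1$, define
$$
\widehat\tau^{(t)}=\widehat\tau^L\,\mathbf 1\{\widehat Q\le t\rho\}+\widehat\tau\,\mathbf 1\{\widehat Q>t\rho\},
$$
where $\rho$ is evaluated at $s=p$. This estimator attains $(1+o(1))\mathsf R_{n,p}$ when $t=t_n\to\infty$ sufficiently slowly.

## 5. Discussion

An unknown direction changes the order at which the variance decomposition can be learned. When $p\asymp n$, the squared risk for the length is of order $n^{-1/8}$, although each fixed coordinate retains the scalar rate $n^{-1/5}$. A coordinate large enough to matter supplies a known projection along which to measure skewness. A diffuse signal does not.

Our results assume isotropic Gaussian covariates and errors, and no intercept. We have not determined exact constants for general sparsity or for a single coordinate, and the coordinate estimator uses $s$. The symmetrization inequality behind Theorem 3.1 requires only conditionally independent and identically distributed observations, so it is available in other mixture models.

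---

# Supplement

## Guide to the supplement

| Result | Proof |
|---|---|
| Lemma 2.1 | S1 |
| Theorem 3.1 | S2 |
| Theorem 2.2 and (2.1) | S3 |
| Proposition 3.2 and Theorem 3.3 | S4 |
| Theorem 4.1 | S5 |

We use four standard facts.

**(F1)** If $G,G'$ are jointly standard normal with correlation $R$, then $\mathbb E H_j(G)H_k(G')=j!R^j\mathbf 1\{j=k\}$.

**(F2)** Suppose a density is the product of the $N(0,\sigma^2I_p)$ density and a log-concave function. Then $\operatorname{Var}F\le\sigma^2\mathbb E\|\nabla F\|^2$. Every centered 1-Lipschitz function is sub-Gaussian with variance proxy $\sigma^2$ [2].

**(F3)** Under a Gaussian prior on $w$ and a smooth positive likelihood with finite mean information, any estimator of $w_j$ has mean squared error at least $1/\mathbb E(\partial_{w_j}\log\mathsf p)^2$. Here $\mathsf p$ is the joint density of $w$ and the data (the van Trees inequality [13]).

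**(F4)** The bounded-normal problem has a least favourable prior. Its Bayes risk is the minimax risk, and its posterior mean is the unique minimax rule [5].

## S1. Proof of Lemma 2.1 and profile estimates

*Proof of Lemma 2.1.* Given $Z$, the variable $X^\top\theta$ is normal with mean $b\,w^\top Z/\sqrt c$ and variance $r-b^2$. Hence $\mathbb E(2Y-1\mid Z)=g(w^\top Z/\sqrt c)$. Since $g$ is odd, the assertions about the law of $(Y,U)$ follow.

The variable $\xi=w^\top U$ is independent of the component of $U$ orthogonal to $w$, which is standard Gaussian on $w^\perp$. Gaussian integration by parts and the identity $2h'(r)=\mathbb E\,m'''(\sqrt r\,G)$ give
$$
\mathbb E\xi=\mathbb Eg'(G)=2bh(r),\qquad\mathbb E\xi^2=1,\qquad\mathbb EH_3(\xi)=\mathbb Eg'''(G)=4b^3h'(r).
$$
The third cumulant of $\xi$ is therefore $4b^3h'(r)+2\mu^3=\mu^3\Upsilon(r)$. The formulas for $f^\top V$ and $\gamma$ follow.

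From $m'(x)=\frac14-\frac{x^2}{16}+\frac{x^4}{96}+O(x^6)$ we obtain $h(r)=\frac14-\frac r{16}+\frac{r^2}{32}+O(r^3)$. Thus $\Upsilon(0)=0$ and $\Upsilon'(0)=1/2$.

The logistic density $m'$ is a mixture of $N(0,\Omega)$ densities with $\Omega$ nondegenerate [1]. Hence $h(r)=\mathbb E\{2\pi(r+\Omega)\}^{-1/2}$, which is decreasing. For $r>0$, the Cauchy–Schwarz inequality gives
$$
2h^4\Upsilon'=hh''-3h'^2=\frac3{8\pi}\Big[\mathbb E(r+\Omega)^{-1/2}\,\mathbb E(r+\Omega)^{-5/2}-\{\mathbb E(r+\Omega)^{-3/2}\}^2\Big]>0.\qquad\square
$$

Write $g=g_{\mu,\lambda}$ and $\dot g=\partial_\lambda g_{\mu,\lambda}$. Part (ii) below is a differentiated form of the expansion in [20].

**Lemma S1.** *Uniformly in $\lambda$ and $0<\mu\le\mu_0$:*

(i) *The function $1+g$ is log-concave, $0<g'\le b/2$, $|g''|\le C\mu^2$, and $1\pm g(t)\ge e^{-C\mu(1+|t|)}$.*

(ii) *The function $\dot g$ is odd, $\mathbb E\,G\dot g(G)=0$, and*
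$$
\big|\partial_t^j\{\dot g(t)-\mu^5H_3(t)/3\}\big|\le C\mu^7(1+|t|^5),\qquad j=0,1.
$$

*Proof.* Convolution preserves log-concavity. The derivative bounds in (i) are immediate. The last bound follows from $2m(x)\ge e^{-|x|}$ and Jensen's inequality.

The identity $\mathbb E\,Gg(G)=\mu$ gives the orthogonality in (ii). At fixed $\mu$, use $r$ as the parameter, so that $b=\mu/\{2h(r)\}$. The heat equation yields
$$
\partial_rg=-\frac{h'}h\,(tg'-g'')+\frac{g''}{2b^2},\qquad-\frac{h'}h=\frac14-\frac{3r}{16}+O(r^2).
$$
Taylor expansion of $m$ gives
$$
tg'-g''\simeq\frac{bt}2-\frac{rbt}8-\frac{b^3H_3}8,\qquad
\frac{g''}{2b^2}\simeq-\frac{bt}8+\frac{rbt}8+\frac{b^3H_3}{24},
$$
where the errors and their $t$-derivatives are $O\{b^5(1+|t|^5)\}$. The linear terms cancel, leaving $\partial_rg\simeq b^3H_3/96$. Finally, $dr/d\lambda=b^2\{1+O(b^2)\}$ and $b=2\mu+O(\mu^3)$. $\square$

## S2. Proof of Theorem 3.1

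Let $\mathcal F_N=\sigma(U_1,\dots,U_N)$ and
$$
\psi_i=\frac{\dot g(w^\top U_i)}{1+g(w^\top U_i)},\qquad
S_n=\mathbb E\Big(\sum_{i\le n}\psi_i\Bigm|\mathcal F_n\Big),\qquad
\beta_N=\mathbb E\big[\{\mathbb E(\psi_N\mid\mathcal F_N)\}^2\big].
$$
Then $\mathbb E(\psi_i\mid w)=0$. The variable $S_n$ is the marginal score, so $I_n=\mathbb ES_n^2$.

**Lemma S2 (Symmetrization).** $I_n\le4n\beta_{2n}$.

*Proof.* For $i\le n$, put $D_i=\mathbb E(\psi_i-\psi_{n+i}\mid\mathcal F_{2n})$. Since $\mathbb E(\psi_{n+i}\mid\mathcal F_n)=0$, we have $S_n=\mathbb E(\sum_iD_i\mid\mathcal F_n)$.

Interchanging $U_i$ and $U_{n+i}$ preserves both the joint law and the posterior given $\mathcal F_{2n}$. It changes the sign of $D_i$ and fixes every other $D_j$. The $D_i$ are therefore orthogonal, and $\mathbb ES_n^2\le n\mathbb ED_1^2\le4n\beta_{2n}$. $\square$

Let $\langle\cdot\rangle$ denote the average over independent posterior draws $w,w'$ given $\mathcal F_{N-1}$. Put
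$$
R=w^\top w',\qquad\bar g(u)=\langle g(w^\top u)\rangle,\qquad\Gamma(u)=\langle\dot g(w^\top u)\rangle,\qquad\sigma=\|\langle ww^\top\rangle\|_{\rm op}.
$$
Comparison with the Frobenius norm gives $\sigma^2\le\langle R^2\rangle$.

**Lemma S3.** *For $0<\epsilon<1$,*
$$
\beta_N\le\frac{\mathbb E\|\Gamma\|_{L^2(\varphi)}^2}{1-\epsilon}+C\epsilon^{-6}\mu^{16}\,\mathbb E\big[\sigma^3\langle e^{C\|w\|^2}\rangle\big].
$$

*Proof.* Given $\mathcal F_{N-1}$, the density of $U_N$ is $1+\bar g$. Bayes' formula gives
$$
\mathbb E(\psi_N\mid\mathcal F_N)=\frac{\Gamma(U_N)}{1+\bar g(U_N)},\qquad
\beta_N=\mathbb E\int\frac{\Gamma^2}{1+\bar g}\,d\varphi .
$$
The set $\{\bar g>-\epsilon\}$ contributes at most the first term of the bound.

The function $\bar g$ is odd and $C\mu\sqrt\sigma$-Lipschitz. By (F2),
$$
\|\bar g\|_{L^{12}(\varphi)}\le C\mu\sqrt\sigma, \tag{S1}
$$
so $\varphi(\bar g\le-\epsilon)^{1/2}\le C\epsilon^{-6}\mu^6\sigma^3$. Also, $\Gamma^2/(1+\bar g)\le\langle\dot g^2/(1+g)\rangle$. By Lemma S1, the right side has $L^2(\varphi)$ norm at most $C\mu^{10}\langle e^{C\|w\|^2}\rangle$. The Cauchy–Schwarz inequality on $\{\bar g\le-\epsilon\}$ completes the proof. $\square$

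*Proof of Theorem 3.1.* The Hermite coefficients of $\dot g$ vanish in degrees zero, one and two. For unit vectors, (F1) therefore gives $\|\Gamma\|_{L^2(\varphi)}^2\le C\mu^{10}\langle|R|^3\rangle$. Moreover, $\sigma^3\le\langle|R|^3\rangle$. Apply Lemmas S2 and S3 with $N=2n$ and $\epsilon=1/2$. $\square$

## S3. Proof of Theorem 2.2

### S3.1. Lower bound for the length

Fix $c$ with $\Lambda(c)=[\lambda_-,\lambda_+]$ nondegenerate, and a prior on $s$-sparse unit vectors. The Hellinger distance between the two endpoint mixtures is at most $\frac12\int_{\Lambda(c)}I_n(\lambda)^{1/2}d\lambda$. By (3.1), their targets differ by at least $\mu/C$. Le Cam's two-point inequality gives risk at least $\mu^2/C$ whenever $\sup_\lambda I_n(\lambda)$ is below a sufficiently small constant.

Taking $w=e_1$ and $\mu=\epsilon n^{-1/10}$, with $\epsilon$ small, gives the lower bound $n^{-1/5}$. This bound also holds for $\theta_1$.

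For the second term, let $k=\lfloor\min(s,s_*,n)\rfloor$. Take $k$ disjoint blocks of $d=\lfloor p/k\rfloor$ coordinates. Choose one index uniformly and independently in each block. Let $w$ equal $k^{-1/2}$ at these indices and zero elsewhere. Then $kR$ counts the blocks in which the two posterior draws agree. Put $x=n\mu^2/k$.

Fix $j\le3$ blocks. The probability of agreement in all of them is the expected sum of the squared posterior probabilities of their $d^j$ configurations. By Jensen's inequality, revealing the other blocks can only increase this expectation. Given those blocks, let $\mathsf p_z$ be the data density under configuration $z$, and let $\bar{\mathsf p}$ be the average of these densities. The conditional expectation is
$$
d^{-2j}\sum_z\int\frac{\mathsf p_z^2}{\bar{\mathsf p}}\le d^{-j}\max_{z,z'}\int\frac{\mathsf p_z^2}{\mathsf p_{z'}}\le d^{-j}e^{Cx}.
$$
The first step uses convexity of $1/t$. For the second, Lemma S1(i) bounds the one-observation $\chi^2$ divergence by $C\mu^2\|w_z-w_{z'}\|^2\le6C\mu^2/k$.

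Expanding $R^3$ now gives
$$
\mathbb ER^3\le Ce^{Cx}\sum_{j=1}^3k^{j-3}d^{-j}\le Ce^{Cx}\Big(\frac{k^3}{p^3}+\frac1{kp}\Big).
$$
By Theorem 3.1 and $k\le\min(s_*,n)$,
$$
I_n(\lambda)\le Cx^5e^{Cx}\Big\{\Big(\frac k{s_*}\Big)^8+\frac{k^4}{n^4p}\Big\}\le Cx^5e^{Cx}\Big(\frac k{s_*}\Big)^2 .
$$
If $x\le\epsilon\log(1+s_*/k)$ and $\epsilon$ is small, this is at most $C\epsilon^5$. We may therefore take
$$
\mu^2=\min\{\mu_0^2,\ \epsilon(k/n)\log(1+s_*/k)\}.
$$
In each of the cases $k=s$, $k=\lfloor s_*\rfloor$ and $k=n$, this is at least a constant multiple of $\min\{1,(s/n)\log(1+s_*/s)\}$.

### S3.2. Lower bound for a coordinate

Put $\zeta^2=\lambda_-/\lambda_+$. Let $w$ have the block prior on coordinates $2,\dots,p$, now with
$$
k=\min\{s-1,\lfloor\sqrt{p-1}\rfloor\},\qquad d=\lfloor(p-1)/k\rfloor\ge k.
$$
Compare two hypotheses with the same $c$ and $r$. The first has $\lambda=\lambda_+$ and direction $e_1$. The second has $\lambda=\lambda_-$ and direction $\widetilde w=\zeta e_1+\sqrt{1-\zeta^2}\,w$. Their values of $\theta_1$ are $\sqrt{r\lambda_+/c}$ and $\zeta^2\sqrt{r\lambda_+/c}$.

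Let $g_\pm$ be the two regression functions. Under $\varphi$, the conditional mean of $g_-(\widetilde w^\top u)$ given $u_1$ is exactly $g_+(u_1)$. Its conditional variance is at most $Cr$. By (F1) and Lemma S1(i),
$$
\int\frac{\{1+g_-(\widetilde w^\top u)\}\{1+g_-(\widetilde w'^\top u)\}}{1+g_+(u_1)}\,d\varphi\le1+Cr\,w^\top w' .
$$
Take $r=\epsilon\min\{1,(k/n)\log(1+d/k)\}$. Averaging over independent prior draws, the divergence between the sample laws satisfies
$$
1+\chi^2\le\{1+(e^{Cnr/k}-1)/d\}^k\le(1+1/k)^k\le e .
$$
The sum of the testing errors is bounded away from zero, so the risk is at least $r/C$. Finally, $k\log(1+d/k)\gtrsim s\log(1+\sqrt p/s)$.

### S3.3. Screening and inversion bounds

For unit $f$, we have $|f^\top V|=|f^\top Z|$. Thus $f^\top(\bar V^{(i)}-\nu)$ is sub-Gaussian with variance proxy $C/n$.

If $\nu_j=0$, then $\mathbb P(j\in\mathcal S_\ell)\le2e^{-6\ell}$ for large $A$. If $n\nu_j^2>4A\ell$, then $\mathbb P(j\notin\mathcal S_\ell)\le2e^{-n\nu_j^2/C}$. No coordinate is discarded when $\ell=0$. Minkowski's inequality gives, for every integer $\ell\ge0$,
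$$
\big\||\mathcal S_\ell|\big\|_{L^2}\le s+2pe^{-3\ell},\qquad
\Big\|\sum_{j\notin\mathcal S_\ell}\nu_j^2\Big\|_{L^2}\le\frac{Cs\ell}n .
$$
Put $v_\ell=(s+pe^{-3\ell})/n$. Conditioning on the first fold and using $\operatorname{Cov}V\preceq cI_p$, we obtain
$$
\begin{aligned}
\mathbb E(y_\ell^\top\nu-Q)^2&\lesssim(s\ell/n)^2+Q/n,\\
\mathbb E\|y_\ell\|^4&\lesssim(Q+v_\ell)^2,\\
\mathbb E(\widehat Q_\ell-Q)^2&\lesssim(s\ell/n)^2+(Q+v_\ell)/n .
\end{aligned}\tag{S2}
$$

Fix a unit vector $f$ with $\omega=f^\top\nu\ne0$, and put $\kappa=\omega^3\Upsilon(r)$. Both $\widehat\omega(f)$ and $\widehat\kappa(f)$ have mean squared error $O(1/n)$. By Lemma 2.1, $\Upsilon^{-1}$ is Lipschitz on $[0,\Upsilon(r_+)]$. Considering $|\widehat\omega-\omega|\le|\omega|/2$ and its complement gives
$$
|\widehat r(f)-r|\lesssim\frac{|\widehat\kappa-\kappa|}{|\omega|^3}+\frac{|\widehat\omega-\omega|}{|\omega|},
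\qquad
\mathbb E\{\widehat r(f)-r\}^2\lesssim\frac1{n\omega^6}. \tag{S3}
$$
Similarly, considering $|x-Q|\le Q/2$ and its complement gives
$$
|\widehat\gamma(f,x)-\gamma|\lesssim\min\Big\{1,\frac{|\widehat r(f)-r|+|x-Q|}Q\Big\}. \tag{S4}
$$

### S3.4. Upper bound for the length

The loss is bounded, so we may assume that $n$ is large and $\rho\le1$. Note that $\min(s,s_*)\le2n\rho$. We first show that
$$
\mathbb E(\widehat Q-Q)^2\lesssim\rho^2+Q/n. \tag{S5}
$$
For $p\le n^{8/5}$, this follows from (S2) and $p/n^2\le n^{-2/5}$. Otherwise $s_*\ge np^{1/16}>2n$, so $s\le2n$. Then $s\log p\lesssim n\rho$, and (S2) applies again.

If $Q\le\rho$, the risk is at most $C(\mathbb E\widehat Q+Q)\lesssim\rho$, as required by (2.1).

Suppose that $Q>\rho$. Put $\ell=\lceil\log(s_*/s)\rceil_+$ and $D=n^{1/3}\rho^{8/3}$. Then $\ell\le n$ and $s\ell/n\lesssim\rho$. Also, $D\ge\rho$ because $n\rho^5\ge1$. Since $p=s_*^{8/3}n^{-4/3}$,
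$$
pe^{-3\ell}\le\min(s,s_*)^{8/3}n^{-4/3}\lesssim nD .
$$
If $s<s_*$, then $s\le2nD$. If $s\ge s_*$, then $\ell=0$ and $s\le p\lesssim nD$. In both cases $v_\ell\lesssim D$.

Consider the event on which
$$
y_\ell^\top\nu\ge\frac Q2,\qquad
\|y_\ell\|^2\le\frac{Q(Q+D)}\rho,\qquad
\max_{0\le j\le n}|f_j^\top(\bar V^{(3)}-\nu)|\le\frac{n^{-1/6}}{12}.
$$
By (S2), Markov's inequality and a sub-Gaussian union bound, its complement has probability at most $C\{\rho^2/Q^2+1/(nQ)\}$. On the event, $f_\ell^\top\nu>0$ and
$$
(f_\ell^\top\nu)^2\ge\frac{Q\rho}{4(Q+D)}\ge\frac{\rho^2}{8D}=\frac{(n\rho^2)^{-1/3}}8 .
$$
The choice of $\widehat f$ then gives $\widehat f^\top\nu\ge(n\rho^2)^{-1/6}/6$.

The event and $\widehat f$ are independent of the fourth fold. By (S3), the conditional mean squared error of $\widehat r(\widehat f)$ on the event is at most $C\rho^2$. Hence (S4) and (S5) give
$$
\mathbb E\{\widehat\gamma(\widehat f,\widehat Q)-\gamma\}^2\lesssim\frac{\rho^2}{Q^2}+\frac1{nQ}.
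$$
Since $|\widehat\tau-\|\theta\||\le\gamma_+|\widehat Q-Q|/\sqrt Q+\sqrt Q\,|\widehat\gamma-\gamma|$, this proves (2.1).

### S3.5. Upper bound for a coordinate

By (S2), $\mathbb E(\widehat Q_{\ell_1}-Q)^2\lesssim\rho_1^2+Q/n$. Also,
$$
|\widehat\theta_1-\theta_1|\le\gamma_+|\bar V^{(4)}_1-\nu_1|+|\nu_1|\,|\widehat\gamma(e_1,\widehat Q_{\ell_1})-\gamma| .
$$
If $\nu_1^2\le\rho_1$, the risk is at most $C\rho_1$. Otherwise, (S3) gives $\mathbb E\{\widehat r(e_1)-r\}^2\lesssim1/(n\rho_1^3)\le\rho_1^2$. By (S4) and $Q\ge\nu_1^2>\rho_1$, the risk is at most $C(\rho_1^2/Q+1/n)\lesssim\rho_1$. This completes the proof of Theorem 2.2. $\square$

## S4. Proofs of Proposition 3.2 and Theorem 3.3

Write $\mu=\mu_n$ and $q=q(\mu_n)$. Along a critical sequence, $n\mu^2\to\infty$.

### S4.1. Proof of Proposition 3.2

Write $U_i=\xi_iw+G_i$, where the $G_i$ are standard Gaussian on $w^\perp$ and independent of the $\xi_i$. We have $\bar\xi/\mu\to1$ in probability and $n\|\bar G\|^2\sim\chi^2_{p-1}$. Therefore
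$$
\|\bar U\|^2=\frac{\mu^2}q\{1+o_P(1)\},\qquad
\zeta:=\frac{\bar\xi}{\|\bar U\|}=\sqrt q\,\{1+o_P(1)\}. \tag{S6}
$$

The Gaussian residuals $G_i-\bar G$ are independent of $\bar G$. The centered projections $\bar U^\top(U_i-\bar U)/\|\bar U\|$ consequently have the joint law of
$$
\zeta(\xi_i-\bar\xi)+\sqrt{1-\zeta^2}\,(z_i-\bar z),\qquad i\le n,
$$
where the $z_i$ are independent standard normals, independent of $\zeta$ and the $\xi_i$. Thus, in law,
$$
\frac{\widehat\kappa_n}{c^{3/2}}=\sum_{j=0}^3\binom3j\zeta^j(1-\zeta^2)^{(3-j)/2}A_j,\qquad
A_j=\frac1n\sum_i(\xi_i-\bar\xi)^j(z_i-\bar z)^{3-j}.
$$

The law of $\xi_i$ tends to $N(0,1)$, and $|\xi_i|$ has the law of $|G|$. Its third cumulant is $\kappa=\mu^3\Upsilon(r)=2\lambda\mu^5\{1+o(1)\}$. By Lyapunov's theorem and the delta method, the four variables $\sqrt n(A_j-\kappa\mathbf 1\{j=3\})$ are jointly asymptotically normal. Their limiting influence functions are $H_j(\xi)H_{3-j}(z)$, so the limits are independent with variances $j!(3-j)!$.

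Pass to a subsequence on which $q\to q_0$. The limiting variance of $\sqrt n(\widehat\kappa_n/c^{3/2}-\zeta^3\kappa)$ is
$$
\sum_{j=0}^3\binom3j^2j!(3-j)!\,q_0^j(1-q_0)^{3-j}=6 .
$$
Now $\zeta^3\kappa/(2\mu^5q^{3/2})\to\lambda$ in probability, and $6/(4n\mu^{10}q^3)\to1/J_0$. $\square$

### S4.2. Proof of Theorem 3.3

If $\pi=\delta_{e_1}$, Lemma S1 gives $I_n=\frac23n\mu^{10}\{1+o(1)\}$. This settles the case $q\to1$.

In the other case, criticality implies
$$
q\asymp n\mu^2/p,\qquad p^{-1/2}\asymp\mu^4q^2. \tag{S7}
$$
It suffices to consider an arbitrary sequence of values of $\lambda$. Use the notation of Section S2 with $N=n$, and put $\bar w=\langle w\rangle$. By Lemma S1(i), the posterior satisfies (F2) with variance parameter $1/p$.

Write $X_n\prec x_n$ if $\limsup_n\mathbb E|X_n/x_n|^k<\infty$ for every $k$. This relation is preserved by products and by posterior averaging. Each posterior draw has marginal law $\pi$, so
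$$
\|w\|-1\prec p^{-1/2},\qquad\|w\|^{-1}\prec1,\qquad e^{C\|w\|^2}\prec1 .
$$

**Step 1: moments of the overlap.** Let $\mathsf p_w$ be the density of the first $n-1$ observations relative to $\varphi^{\otimes(n-1)}$, and let $\bar{\mathsf p}$ be its prior average. The variational formula for relative entropy, applied to a linear function, gives
$$
\tfrac p2\|\bar w\|^2\le\langle\log(\mathsf p_w/\bar{\mathsf p})\rangle .
$$
Under the joint law, $\mathbb E(\mathsf p_w\mid w)\le\exp(Cn\mu^2\|w\|^2)$ and $\mathbb E(1/\bar{\mathsf p})=1$. By Markov's inequality, $\{\log(\mathsf p_w/\bar{\mathsf p})\}_+\prec n\mu^2$. Hence $\|\bar w\|^2\prec q$.

Apply (F2) to the two terms in $R-\|\bar w\|^2=(w-\bar w)^\top w'+\bar w^\top(w'-\bar w)$. This gives $R-\|\bar w\|^2\prec p^{-1/2}=o(q)$. In particular,
$$
R\prec q,\qquad\sigma\prec q. \tag{S8}
$$

**Step 2: the limiting overlap.** By Lemma S1(i), uniformly in $j$,
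$$
\mathbb E\int\frac{g'(w^\top u)^2u_j^2}{1+g(w^\top u)}\,d\varphi\le\mu^2\{1+o(1)\}.
$$
Summing (F3) over coordinates gives $\mathbb E\|w-\bar w\|^2\ge p/[p+n\mu^2\{1+o(1)\}]$. Since $\mathbb E\|w\|^2=1$, it follows that $\mathbb E\|\bar w\|^2\le q\{1+o(1)\}$.

Let $\bar U$ be the mean of the first $n-1$ observations. We have $\mathbb E\|U_i\|^2=p$ and
$$
\mathbb E(U_i\mid w)=w\int g'(w^\top u)\,d\varphi=w\big\{\mu+O(\mu^2|\|w\|-1|)\big\}.
$$
Thus $\mathbb E\,\bar w^\top\bar U=\mathbb E\,w^\top\bar U\sim\mu$ and $\mathbb E\|\bar U\|^2\sim\mu^2/q$. Expanding the square,
$$
\mathbb E\|\bar w-(q/\mu)\bar U\|^2\le q-2q+q+o(q)=o(q).
$$
Applying (S6) conditionally on $w$ shows that $\|\bar w\|^2/q\to1$ in probability. By Step 1, $R/q\to1$ in probability and $\mathbb ER^3\sim q^3$.

**Step 3: the one-observation term.** Let $d_j(x)=\mathbb E\,\dot g(xG)H_j(G)/\sqrt{j!}$. These coefficients vanish for even $j$, and $d_1(1)=0$. Lemma S1(ii) gives
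$$
d_1(\|w\|)\prec\mu^5p^{-1/2},\qquad
d_3(\|w\|)-\sqrt{2/3}\,\mu^5\|w\|^3\prec\mu^7,\qquad
\sum_{j\ge5}d_j(\|w\|)^2\prec\mu^{14}.
$$
Put $\widetilde R=R/(\|w\|\|w'\|)$, so that $\widetilde R\prec q$. By (F1),
$$
\|\Gamma\|^2_{L^2(\varphi)}=\Big\langle\sum_jd_j(\|w\|)\,d_j(\|w'\|)\,\widetilde R^j\Big\rangle .
$$
Together with (S7), this yields
$$
\|\Gamma\|_{L^2(\varphi)}\prec\mu^5q^{3/2},\qquad
\mathbb E\|\Gamma\|^2_{L^2(\varphi)}\sim\tfrac23\mu^{10}q^3. \tag{S9}
$$
Apply Lemma S3 and (S8), and then let $\epsilon\downarrow0$. We obtain $\limsup n\beta_n\le J_0$.

**Step 4: the cross term.** Put $\Sigma(w)=\sum_{i<n}\psi_i$, and let $\operatorname{Cov}$ denote posterior covariance given $\mathcal F_{n-1}$. Bayes' formula gives
$$
S_n=\langle\Sigma\rangle+\frac{\Gamma(U_n)+\operatorname{Cov}\{\Sigma,g(w^\top U_n)\}}{1+\bar g(U_n)} .
$$
Exchangeability gives $I_n=n\mathbb E(S_n\psi_n)$. Since $\int\Gamma\,d\varphi=0$,
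$$
\frac{I_n}n=\beta_n+\mathbb E\operatorname{Cov}(\Sigma,F),\qquad
F(w)=\int\frac{\Gamma(u)g(w^\top u)}{1+\bar g(u)}\,d\varphi. \tag{S10}
$$
The functions $\Gamma$, $g$ and $\bar g$ are odd. Symmetrizing in $u$ gives $F=F_0+F_1$, where
$$
F_0(w)=\int\Gamma\,g(w^\top u)\,d\varphi,\qquad
F_1(w)=\int\Gamma\,g(w^\top u)\frac{\bar g^2}{1-\bar g^2}\,d\varphi .
$$

By Jensen's inequality and Lemma S1(i), $\|(1-\bar g^2)^{-1}\|_{L^6(\varphi)}\prec1$. Apply Hölder's inequality to each directional derivative of $F_1$. By (S1), (S8) and (S9),
$$
\|\nabla F_1\|\le C\mu\,\|\Gamma\|_{L^2}\,\|\bar g\|_{L^{12}}^2\,\|(1-\bar g^2)^{-1}\|_{L^6}\prec\mu^8q^{5/2}.
$$

Gaussian integration by parts gives $\nabla F_0(w)=\langle\alpha_1w'+\alpha_2w\rangle'$. Here the average is over $w'$ only, and
$$
\alpha_1=\int\dot g'(w'^\top u)\,g'(w^\top u)\,d\varphi,\qquad
\alpha_2=\int\dot g(w'^\top u)\,g''(w^\top u)\,d\varphi .
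$$
Both factors in $\alpha_1$ are even. The first has mean $d_1(\|w'\|)/\|w'\|$ and $L^2(\varphi)$ norm $\prec\mu^5$. The second is at most $C\mu$ and has standard deviation at most $C\mu^2\|w\|$. By (F1) and (S7),
$$
\alpha_1\prec\mu^6p^{-1/2}+\mu^7q^2\lesssim\mu^7q^2 .
$$
Both factors in $\alpha_2$ are odd, and the same argument gives $\alpha_2\prec\mu^7(p^{-1/2}q+q^3)\lesssim\mu^7q^3$.

Since $\|\langle\alpha_1w'\rangle'\|^2\le\sigma\langle\alpha_1^2\rangle'$, we conclude that $\|\nabla F(w)\|\prec\mu^7q^{5/2}$. Finally, $\mathbb E\Sigma^2\le Cn\mu^{10}$. By (F2) and (S7),
$$
|\mathbb E\operatorname{Cov}(\Sigma,F)|\le(\mathbb E\Sigma^2)^{1/2}\big(p^{-1}\mathbb E\|\nabla F\|^2\big)^{1/2}
\lesssim\Big(\frac{n\mu^{10}}p\Big)^{1/2}\mu^7q^{5/2}\lesssim\mu^{11}q^3 .
$$
The last expression is $o(1/n)$. Equation (S10) and Step 3 prove the theorem. $\square$

## S5. Proof of Theorem 4.1

### S5.1. The benchmark

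The normal Bayes risk is weakly continuous on priors supported in a fixed compact set. Rescaling priors shows that $M(1/J,\Lambda)$ is continuous in $J>0$ and in the endpoints of $\Lambda$. Weak limits of least favourable priors are therefore least favourable. By the uniqueness in (F4), $\delta_{\Lambda,J}(y)$ is jointly continuous in $(\Lambda,J,y)$.

For $s=p$, we have $\rho\asymp\max(n^{-1/5},s_*/n)\to0$, and
$$
J(\mu)\asymp\min\{(n^{1/5}\mu^2)^5,\ (n\mu^2/s_*)^8\}.
$$
With $x=\mu^2/\rho$, this gives $\min(x^5,x^8)\lesssim J(\mu)\lesssim\max(x^5,x^8)$. Since $M(1/J,\Lambda(c))\le\min\{L(c)^2,1/J\}$, the expression maximized in (4.1) is at most $C\rho\min(x,x^{-4})$. It is at least $\rho/C$ at $x=1$ and a fixed interior $c$. Thus $\mathsf R_{n,p}\asymp\rho$, and near-maximizers satisfy $\mu^2\asymp\rho$.

In that range, $J(\mu)\sim\frac23n\mu^{10}$ if $p=o(n^{4/5})$, and $J(\mu)\sim\frac23n^4p^{-3}\mu^{16}$ if $p/n^{4/5}\to\infty$. The two stated constants follow from the scaling identity
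$$
\sup_{\mu>0}\mu^2M\{(I\mu^{2k})^{-1},\Lambda(c)\}=I^{-1/k}L(c)^{2-2/k}K_k .
$$

### S5.2. Lower bound

**Lemma S4.** *Let $\Lambda=[\lambda_0,\lambda_1]$. Let $\mathsf p_{n,\lambda}$ be positive densities, continuously differentiable in $\lambda$, with centered scores $S_{n,\lambda}$. Suppose that $\limsup_n\sup_\lambda\mathbb E_\lambda S_{n,\lambda}^2\le J_0$, and that a statistic satisfies $T_n\Rightarrow N(\lambda,1/J_0)$ under every $\lambda\in\Lambda$. Then*
$$
\liminf_n\inf_\delta\sup_{\lambda\in\Lambda}\mathbb E_\lambda(\delta-\lambda)^2\ge M(1/J_0,\Lambda).
$$

*Proof.* Put $T_{n,t}=\Pi_{[-t,t]}T_n$. By Fubini's theorem,
$$
\int_\Lambda\mathbb E_\lambda(S_{n,\lambda}T_{n,t})\,d\lambda=\mathbb E_{\lambda_1}T_{n,t}-\mathbb E_{\lambda_0}T_{n,t}.
$$
Expanding the square therefore gives
$$
\limsup_{t\to\infty}\limsup_n\int_\Lambda\mathbb E_\lambda\{S_{n,\lambda}-J_0(T_{n,t}-\lambda)\}^2d\lambda\le(\lambda_1-\lambda_0)(J_0-2J_0+J_0)=0 .
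$$
Hence, for every fixed $t$,
$$
\int_\Lambda\mathbb E_\lambda\big[|S_{n,\lambda}-J_0(T_n-\lambda)|\,\mathbf 1\{|T_n|\le t\}\big]d\lambda\to0 .
$$

Let $\phi_\lambda$ be the $N(\lambda,1/J_0)$ density. The logarithmic derivative of $\mathsf p_{n,\lambda}/\phi_\lambda(T_n)$ is $S_{n,\lambda}-J_0(T_n-\lambda)$. On $\{|T_n|\le t\}$, the denominator is bounded above and away from zero. Integrating in $\lambda$ shows that
$$
\sup_\lambda\int_{|T_n|\le t}\Big|\mathsf p_{n,\lambda}-\mathsf p_{n,\lambda_0}\frac{\phi_\lambda(T_n)}{\phi_{\lambda_0}(T_n)}\Big|\to0 .
$$

Let $\pi^*$ be least favourable in the normal problem. We may restrict rules to take values in $\Lambda$. The Bayes risk of every such rule is at least
$$
\mathbb E_{\lambda_0}\Big[\mathbf 1\{|T_n|\le t\}\min_x\int(x-\lambda)^2\frac{\phi_\lambda(T_n)}{\phi_{\lambda_0}(T_n)}\,\pi^*(d\lambda)\Big]-o(1).
$$
Let $n\to\infty$ and then $t\to\infty$. The limit is the normal Bayes risk, which equals $M(1/J_0,\Lambda)$. $\square$

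Choose near-maximizers in (4.1). Along a further subsequence of any given subsequence, their total variances converge to some $c$, the values $\mu=\mu_n$ are critical, and $q(\mu_n)$ converges. Then
$$
\mathsf R_{n,p}\sim(4\mu^2/c)\,M(1/J_0,\Lambda(c)),\qquad L(c)>0 .
$$
Fix a compact interval $\Lambda'$ in the interior of $\Lambda(c)$. Use the prior of Theorem 3.3, with $\lambda\in\Lambda'$.

For $w\ne0$, the density $1+g_{\mu,\lambda}(w^\top u)$ arises from (1.1) with total variance $c$, direction $w/\|w\|$, and
$$
b_w=b\|w\|,\qquad\lambda_w=1+(\lambda-1)/\|w\|^2 .
$$
For some $\epsilon_n\to0$, the event $|\|w\|-1|\le\epsilon_n$ has probability tending to one. For large $n$, the parameter belongs to $\Xi_{p,p}$ throughout this event. Uniformly on the event, its mean length is $\mu\{1+o(1)\}$, $\lambda_w=\lambda+o(1)$, and $\|\theta\|=(2\mu/\sqrt c)\{\lambda+o(1)\}$.

Proposition 3.2 therefore gives $T_n(c,\mu)\Rightarrow N(\lambda,1/J_0)$ under the mixture. Theorem 3.3 supplies the other hypothesis of Lemma S4. For an arbitrary estimator $\widetilde\tau$, apply that lemma to $\Pi_{\Lambda'}\{\sqrt c\,\widetilde\tau/(2\mu)\}$. We obtain
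$$
\liminf_n\frac c{4\mu^2}\,\mathcal R_{n,p,p}(\|\theta\|)\ge M(1/J_0,\Lambda').
$$
Letting $\Lambda'$ increase to $\Lambda(c)$ proves the lower bound.

### S5.3. Uniform attainment

For large $n$, $\widehat Q=\widehat Q_0$. By (S2),
$$
\mathbb E(\widehat Q-Q)^2\lesssim Q/n+p/n^2,\qquad1/n=o(\rho),\qquad p/n^2=o(\rho^2). \tag{S11}
$$
Both $\widehat\tau$ and $\widehat\tau^L$ have squared error at most $C(\widehat Q+Q)$.

Fix $t\ge1$ and any sequence of parameters. Pass to a subsequence on which $c$, $\lambda$ and $\mathsf R_{n,p}/\rho$ converge, and $Q/\rho\to x\in[0,\infty]$.

*The event $\{\widehat Q>t\rho\}$.* If $x<t$, its probability tends to zero and $\widehat Q/\rho$ is bounded in $L^2$. It then contributes $o(\rho)$ to the risk. If $x\ge t$, (2.1) bounds its contribution by $C\rho/t+o(\rho)$.

*The event $\{\widehat Q\le t\rho\}$.* If $x=0$, its contribution is at most $C(\mathbb E\widehat Q+Q)=o(\rho)$. If $x=\infty$, Chebyshev's inequality and (S11) bound it by $C\{1/n+p/(n^2Q)\}=o(\rho)$.

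If $0<x<\infty$, pass to a further subsequence that is critical. Then $\widehat c-c\to0$, $\widehat\mu/\mu\to1$ and $J(\widehat\mu)\to J_0$ in probability. Proposition 3.2 and Slutsky's lemma give $T_n(\widehat c,\widehat\mu)\Rightarrow N(\lambda,1/J_0)$. The loss divided by $\rho$ is bounded on the event. By (3.1) and the continuity established in Section S5.1, its contribution is at most
$$
(4\mu^2/c)\,M(1/J(\mu),\Lambda(c))+o(\rho)\le\mathsf R_{n,p}+o(\rho).
$$

Since the parameter sequence was arbitrary and $\mathsf R_{n,p}\asymp\rho$,
$$
\limsup_n\ \mathsf R_{n,p}^{-1}\sup_{\Xi_{p,p}}\mathbb E(\widehat\tau^{(t)}-\|\theta\|)^2\le1+C/t .
$$
A diagonal choice of $t_n\to\infty$ completes the proof. $\square$
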